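# The Trade-off Between Dimension and Marked Points in Online Outlier-Robust PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In online outlier-robust principal component analysis (ORPCA), each arriving point must immediately be embedded in $\mathbb R^r$ or marked as an outlier. Suppose that there are at most $z$ outliers and that the inliers have rank-$k$ error at most $\xi$, and let $L=\log(e+\|A_{\rm in}\|_F^2/\xi)$. The main theorem of Zhu & Shen (2022) gives error $O(\xi L)$ with dimension $O(kL^2)$ and $O(zL^2)$ marked points. We give a deterministic one-pass algorithm that, for every $r\ge4k$, has error $O(\xi)$ and marks $O(z+zkL/r)$ points. Its error bound covers all unmarked points, and we prove that the trade-off is then optimal up to a constant, even for randomized algorithms, when $k\ge3$ and $z\ge9r$. If only inliers are charged, it is optimal up to a factor $O(\log(r/k))$. A second one-pass algorithm comes within $\epsilon\xi$ of the optimal error while marking $(1+\delta)z$ points.

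## 1. Introduction

Principal component analysis (PCA) replaces high-dimensional points by short vectors from which they can be approximately reconstructed. When the data arrive sequentially and some points are corrupted, an unusual point may be an outlier or the first sign of an important direction. An algorithm can spend a coordinate on it or decline to embed it. This paper determines the rate at which these two resources can be exchanged.

**Robust PCA.** For worst-case data, the usual goal is a bicriteria approximation that may exceed both the target rank and the outlier budget. Bhaskara & Kumar (2018) gave such an algorithm discarding $(1+\delta)z$ points, and Deshpande & Pratap (2021) treated more general losses. These methods are offline. Diakonikolas et al. (2023) gave a streaming algorithm under distributional assumptions on the inliers.

**Online PCA.** Boutsidis et al. (2015) introduced the model in which embeddings are irrevocable and are evaluated through the best isometry in hindsight. Their error is additive. Bhaskara et al. (2019) and Braverman et al. (2020) obtained relative error, with polylogarithmic factors in the dimension. Woodruff & Zhou (2026) studied the related problem of maintaining a good subspace with few changes. These guarantees charge every input point.

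**Online Robust PCA.** Feng et al. (2013) gave asymptotic guarantees from a sufficiently good initialization. The closest work is that of Zhu & Shen (2022), who combined residual-based sampling with an outlier threshold. We use their model, in which their bounds are, to our knowledge, the best available. They asked whether the logarithmic overheads in the dimension and in the number of marked points can be reduced. We show that either overhead can be removed, and that they cannot both be removed.

### 1.1. Main results

Let $A\in\mathbb R^{d\times n}$ have columns $A_1,\dots,A_n$, and let $1\le k<d$ be the target rank.

**Assumption 1.** The columns are revealed in order, and $n$ is not announced. Before seeing $A_{i+1}$, the algorithm either puts $i$ in the marked set $M$ or outputs $Y_i\in\mathbb R^r$.

**Assumption 2.** The columns have a hidden partition into inliers $A_{\rm in}$ and at most $z$ arbitrary outliers. The integer $z\ge1$ is known.

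For a set $S$ of unmarked indices, define
$$\mathrm{err}(S)=\min_{\Phi\in\mathbb R^{d\times r},\ \Phi^T\Phi=I}\ \sum_{i\in S}\|A_i-\Phi Y_i\|^2 .$$
We write $\mathrm{err}_{\rm in}$ when $S$ consists of the unmarked inliers. This is the objective of Zhu & Shen (2022). We write $\mathrm{err}_{\rm all}$ when $S$ consists of all unmarked points, so $\mathrm{err}_{\rm in}\le\mathrm{err}_{\rm all}$. For a parameter $\xi>0$, put
$$\mathrm{OPT}=\|A_{\rm in}-\mathrm{SVD}_k(A_{\rm in})\|_F^2,\qquad L=\log\Big(e+\frac{\|A_{\rm in}\|_F^2}{\xi}\Big),\qquad D=\Big\lceil\log_2\max\Big\{1,\frac{\mathrm{OPT}}\xi\Big\}\Big\rceil .$$
Always $D=O(L)$, and $D=0$ when $\xi\ge\mathrm{OPT}$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\xi>0$ and every integer $r$ with $4k\le r\le d$, the deterministic Algorithm 1 outputs embeddings in $\mathbb R^r$ such that*
$$\mathrm{err}_{\rm all}\le50\max\{\xi,\mathrm{OPT}\},\qquad |M|\le z\Big(3+3D+\frac{4kL}{r}\Big).$$
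*The algorithm needs no knowledge of $\mathrm{OPT}$ or $L$.*

For $\xi\ge\mathrm{OPT}$, the error is $O(\xi)$ throughout. Dimension $4k$ suffices with $O(zL)$ marks, and dimension $O(kL)$ suffices with $O(z)$ marks. The product of the three overheads (error, dimension and marks) thus falls from $L^5$ in Theorem 1 of Zhu & Shen (2022) to $L$.

The next theorem improves their two-pass result using one pass.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\epsilon,\delta\in(0,1]$, and let a bound $\Lambda\ge\log(e+\|A_{\rm in}\|_F^2/(\epsilon\xi))$ be given. If $\xi\ge\mathrm{OPT}$, the deterministic Algorithm 2 achieves*
$$\mathrm{err}_{\rm in}\le\mathrm{OPT}+\epsilon\xi,\qquad r\le\frac{20k\Lambda}{\epsilon\delta},$$
*and marks at most $\delta z$ inliers, so that $|M|\le(1+\delta)z$. For arbitrary $\xi>0$, a restarted version achieves $\mathrm{err}_{\rm in}\le\mathrm{OPT}+4\epsilon\max\{\xi,\mathrm{OPT}\}$ with $r\le30(D+1)k\Lambda/\epsilon$ and $|M|\le3(D+1)z$.*

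*Table 1. Guarantees when $\xi\ge\mathrm{OPT}$. ZS denotes Zhu & Shen (2022), whose algorithms are randomized. Their Theorems 5 and 10 rely on the promise $\xi\ge\mathrm{OPT}$, and their Theorems 1 and 2 come from a doubling procedure that removes it.*

| Work | Passes | Error | Dimension | Marked points |
|---|---|---|---|---|
| ZS, Theorem 1 | 1 | $O(\xi L)$ | $O(kL^2)$ | $O(zL^2)$ |
| ZS, Theorem 5 | 1 | $O(\xi L)$ | $O(kL)$ | $O(zL)$ |
| ZS, Theorem 2 | 2 | $\mathrm{OPT}+\epsilon\xi$ | $O(kL^4/\epsilon^2)$ | $O(zL^2)$ |
| ZS, Theorem 10 | 2 | $\mathrm{OPT}+\epsilon\xi$ | $O(kL^3/\epsilon^2)$ | $O(zL)$ |
| **Our Theorem 1** | 1 | $O(\xi)$ | any $r\ge4k$ | $O(z+zkL/r)$ |
| **Our Theorem 2** | 1 | $\mathrm{OPT}+\epsilon\xi$ | $O\big(\frac{k}{\epsilon\delta}(L+\log\frac1\epsilon)\big)$ | $(1+\delta)z$ |

The tightness example in Zhu & Shen (2022) concerns residual-based sampling. Our lower bound applies to every online algorithm, whatever its time and memory.

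**Theorem 3.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $3\le k\le r$, $z\ge9r$, $d\ge10r$, $\alpha\ge1$, $\xi>0$ and $L_0\ge c_1\log(2\alpha r/k)$. Consider the instances with at most $z$ outliers, $\mathrm{OPT}\le\xi$ and $L\le L_0$. Take any randomized online algorithm with output dimension $r$, which may know all these parameters.*

*(a) If $\mathbb E\,\mathrm{err}_{\rm all}\le\alpha\xi$ on every such instance, then on one of them the expected number of marked inliers is at least $\dfrac{c_2\,zkL_0}{r\log(2\alpha)}$.*

*(b) If $\mathbb E\,\mathrm{err}_{\rm in}\le\alpha\xi$ on every such instance, then on one of them this number is at least $\dfrac{c_2\,zkL_0}{r\log(2\alpha r/k)}$.*

Proposition 7 supplies the additive term $\Omega(z)$. In the range of Theorems 1 and 3, with $d\ge z$, the optimal number of marks for $\mathrm{err}_{\rm all}\le50\xi$ is therefore
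$$\Theta\big(z(1+kL/r)\big).$$
For $\mathrm{err}_{\rm in}$, it is $\Theta(zL)$ when $r=O(k)$, and a factor $O(\log(r/k))$ remains between our bounds for larger $r$. In particular, no algorithm achieves error $O(\xi)$, dimension $O(k)$ and $O(z)$ marks simultaneously.

### 1.2. Overview of main techniques

**1) Clipped leverage scores.** We mark a point when its online ridge leverage score exceeds a threshold, and still add it to a running covariance with reduced weight. Every mark raises a log-determinant by the same amount, while all outliers together can raise it by only $r/4$. Comparing eigenvalues one at a time then shows that the unmarked points are close to rank $r/2$, however large $L$ is. The potential is that of Cohen et al. (2020). Leverage-based outlier removal appears in Dunagan & Vempala (2004), and related clipped weights are used for corrupted bandits by He et al. (2022).

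**2) Reusing coordinates.** To keep the dimension independent of $L$, we reassign the least used direction of $\mathbb R^r$ at each arrival. This implicitly maintains the Frequent Directions sketch (Liberty, 2013; Ghashami et al., 2016). We use its shrinkage argument, together with an exact identity for the error of the final isometry on all past embeddings.

**3) Bounded residual charges.** Algorithm 2 grows a subspace from the covariance of the residuals, as in Boutsidis et al. (2015), and limits what each point may contribute. Thresholds of order $\xi/z$ are used by Zhu & Shen (2022) and in robust clustering (Bhaskara & Ruwanpathirana, 2020; Grunau & Rozhoň, 2022). We analyze this rule with a $k\times k$ potential that gives coefficient one on $\mathrm{OPT}$.

**4) Labels decided after arrival.** Our hard instance has geometrically increasing norms, as does the example of Bhaskara et al. (2019). The new ingredient is that a coin tossed after each block decides whether the block was corrupted. If it was, the later points are tilted slightly. An algorithm must mark many corrupted blocks, and it cannot tell them from clean ones when they arrive.

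### 1.3. Notations

Logarithms are natural unless indicated. An isometry is a matrix with orthonormal columns, and $\|\cdot\|_*$ is the nuclear norm. For $\Sigma\succeq0$ with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and for $\mu>0$, define
$$\mathrm{tail}_p(\Sigma)=\sum_{j>p}\sigma_j,\qquad F_\mu(\Sigma)=\log\det(I+\Sigma/\mu),\qquad \mathrm{df}_\mu(\Sigma)=\sum_j\frac{\sigma_j}{\mu+\sigma_j}.$$
We use the identities
$$F_\mu(\Sigma+xx^T)-F_\mu(\Sigma)=\log\big(1+x^T(\mu I+\Sigma)^{-1}x\big),\qquad \frac{\partial F_\mu(\Sigma)}{\partial\log\mu}=-\mathrm{df}_\mu(\Sigma).\tag{1}$$
Running times count exact arithmetic operations, with cubic cost for an eigendecomposition.

### 1.4. Roadmap

Section 2 gives the algorithms. Section 3 states the key lemmas and derives Theorems 1 and 2. Section 4 lists open questions. The appendices prove the lemmas and the lower bounds.

## 2. Main Algorithms

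### 2.1. Constant approximation in a prescribed dimension

**Algorithm 1** Online ORPCA with Clipped Leverage Scores

**Require:** $k,z,\xi,r$.

Set $s=r/4$ and $\tau=e^{s/z}-1$. Initialize $\lambda=\xi/s$, $\Sigma=0^{d\times d}$ and $K=0^{r\times r}$, and let $V\in\mathbb R^{d\times r}$ be any isometry. For each arriving $A_i$:

1. Compute $\ell=A_i^T(\lambda I+\Sigma)^{-1}A_i$.
2. If $\ell>\tau$, mark $A_i$ and set $\Sigma\leftarrow\Sigma+(\tau/\ell)A_iA_i^T$. Otherwise set $\Sigma\leftarrow\Sigma+A_iA_i^T$.
3. If $A_i$ is unmarked:
   - Let $h$ be a unit eigenvector for the smallest eigenvalue of $K$.
   - Set $W=V(I-hh^T)$ and $\rho=A_i-WW^TA_i$.
   - If $\rho\ne0$, set $V\leftarrow W+\rho h^T/\|\rho\|$.
   - Output $Y_i=V^TA_i$ and set $K\leftarrow K+Y_iY_i^T$.
4. While $\mathrm{df}_\lambda(\Sigma)>k+2s$, set $\lambda\leftarrow2\lambda$.

We maintain $(\lambda I+\Sigma)^{-1}$ by rank-one updates and use $\mathrm{df}_\lambda(\Sigma)=d-\lambda\operatorname{tr}(\lambda I+\Sigma)^{-1}$. The memory is $O(d^2)$ and the time per point is $O(d^2+r^3)$. Each doubling costs a further $O(d^3)$, and we will see that there are at most $D$ doublings.

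### 2.2. Near-optimal error in one pass

The second algorithm only appends columns to its basis. It feeds each point into the residual covariance in pieces, stopping when the point is used up or has been charged $\theta$.

**Algorithm 2** Online ORPCA with Bounded Residual Charges

**Require:** $k,z,\xi,\epsilon,\delta,\Lambda$.

Set $\lambda=\epsilon\xi/(5k\Lambda)$, $\theta=2\xi/(\delta z)$ and $r=\min\{d,\lfloor20k\Lambda/(\epsilon\delta)\rfloor\}$. Start with an empty basis $V$, with $\Pi=I$ and with $C=0$. For each arriving $A_i$:

1. Set $w=0$ and $b_i=0$.
2. While $w<1$, $b_i<\theta$ and $\rho:=\Pi A_i\ne0$:
   - Set $\omega=\min\big\{1-w,\ (\theta-b_i)/\|\rho\|^2,\ 1/(\rho^T(\lambda I-C)^{-1}\rho)\big\}$.
   - Set $C\leftarrow C+\omega\rho\rho^T$, $w\leftarrow w+\omega$ and $b_i\leftarrow b_i+\omega\|\rho\|^2$.
   - If $Cv=\lambda v$ for a unit vector $v$, append $v$ to $V$, and set $\Pi\leftarrow\Pi-vv^T$ and $C\leftarrow C-\lambda vv^T$.
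3. If $b_i=\theta$, mark $A_i$. Otherwise output $V^TA_i$, padded with zeros to length $r$.

We call the final value of $b_i$ the *charge* of $A_i$. An appended vector is parallel to $(\lambda I-C)^{-1}\rho$, evaluated before the update. Each iteration of Step 2 changes $C$ by a matrix of rank at most two, so it takes $O(d^2)$ time by the Woodbury formula. There are at most $n+r$ iterations in total.

### 2.3. Removing the promise on $\xi$

Algorithm 1 already accepts any $\xi>0$. For Algorithm 2, take $\delta=1$ and work in epochs $j=0,1,\dots$, using the parameter $\xi_j=2^j\xi$ in epoch $j$. An epoch ends after the first point at which its total charge exceeds $4\xi_j$. The next epoch keeps $V$ and $\Pi$ and resets $C$ to zero. Outputs are understood to be padded with zeros to the final dimension.

## 3. Performance Guarantee

### 3.1. Constant approximation in a prescribed dimension

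The first lemma limits the effect of outliers on the weighted covariance. The second shows that Step 3 competes with the best low-rank approximation of the points it receives. Both are proved in Appendix A.

**Lemma 4.** *At any moment of Algorithm 1, for every $\mu$ at least the current value of $\lambda$:*

1. $F_\mu(\Sigma)\le s+k\log\big(1+\|A_{\rm in}\|_F^2/(k\mu)\big)+\mathrm{OPT}/\mu$;
2. $\mathrm{df}_\mu(\Sigma)\le k+s+\mathrm{OPT}/\mu$;
3. $\mathrm{tail}_{k+\lfloor s\rfloor}(\Sigma)\le e\,\mathrm{OPT}+(e-1)s\mu$.

**Lemma 5.** *The final matrix $V$ of Algorithm 1 is an isometry, and for every integer $0\le p<r$,*
$$\sum_{i\notin M}\|A_i-VY_i\|^2\le\frac{4r}{r-p}\,\mathrm{tail}_p\Big(\sum_{i\notin M}A_iA_i^T\Big).$$

*Proof of Theorem 1.* Note that $s\ge k\ge1$. Let $\lambda^*=2^D\xi/s$, so that
$$\max\{\xi,\mathrm{OPT}\}\le s\lambda^*\le2\max\{\xi,\mathrm{OPT}\}.$$
By Lemma 4(2), Step 4 doubles $\lambda$ only if $\lambda<\mathrm{OPT}/s$. Hence $\lambda\le\lambda^*$ throughout.

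Unmarked points enter $\Sigma$ with weight one, so $\sum_{i\notin M}A_iA_i^T\preceq\Sigma$. Apply Lemma 5 with $p=k+\lfloor s\rfloor\le r/2$, and then Lemma 4(3) with $\mu=\lambda^*$:
$$\mathrm{err}_{\rm all}\le8\big(e+2(e-1)\big)\max\{\xi,\mathrm{OPT}\}\le50\max\{\xi,\mathrm{OPT}\}.$$

To count marks, follow the potential $F_\lambda(\Sigma)$, which starts at zero. By (1), a marked point raises it by exactly $\log(1+\tau)=s/z$, and an unmarked point does not lower it.

By eigenvalue interlacing, a rank-one update raises $\mathrm{df}_\lambda$ by at most one. Increasing $\lambda$ cannot raise $\mathrm{df}_\lambda$. Thus $\mathrm{df}_\lambda(\Sigma)\le k+2s+1\le4s$ at all times, and by (1) a doubling lowers the potential by at most $4s\log2<3s$.

For the analysis, continue doubling after the last point until $\lambda=\lambda^*$. There are then exactly $D$ doublings. By Lemma 4(1),
$$\frac sz|M|-3sD\le F_{\lambda^*}(\Sigma)\le2s+k\log\Big(1+\frac sk\cdot\frac{\|A_{\rm in}\|_F^2}\xi\Big)\le2s+k\log\frac sk+kL\le3s+kL.$$
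Substituting $s=r/4$ gives the bound on $|M|$. □

### 3.2. Near-optimal error in one pass

Let $U\in\mathbb R^{d\times k}$ be an isometry spanning an optimal subspace for the inliers. The following lemma is proved in Appendix B.

**Lemma 6.** *Run Algorithm 2 on a consecutive part of the stream, starting from any orthonormal basis $V$ of a subspace, with $\Pi=I-VV^T$ and $C=0$. Let $S$ index the inliers in this part, and let $\Lambda$ be as in Theorem 2. Then:*

1. *Every charge is at most $\theta$. An unmarked point satisfies $\|\Pi A_i\|^2\le b_i$ when it is embedded.*
2. *At most $\sum_ib_i/\lambda$ columns are appended.*
3. $\sum_{i\in S}b_i\le\sum_{i\in S}\|(I-UU^T)A_i\|^2+\epsilon\xi$.

*Proof of Theorem 2.* Suppose first that $\xi\ge\mathrm{OPT}$. By Lemma 6(3), the total charge of the inliers is at most $\mathrm{OPT}+\epsilon\xi\le2\xi$. At most $2\xi/\theta=\delta z$ inliers are therefore marked. The total charge of all points is at most $2\xi+z\theta\le4\xi/\delta$, so the number of columns is at most $4\xi/(\delta\lambda)=20k\Lambda/(\epsilon\delta)$.

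Complete the final $V$ to an isometry $\Phi\in\mathbb R^{d\times r}$. Since columns are only appended, $A_i-\Phi Y_i$ equals the residual $\Pi A_i$ at the time of output. Lemma 6(1) now gives $\mathrm{err}_{\rm in}\le\mathrm{OPT}+\epsilon\xi$.

Next consider the restarted version. The bound $\Lambda$ is valid for every $\xi_j\ge\xi$, so Lemma 6 applies to each epoch. If $\xi_j\ge\mathrm{OPT}$, the charge of epoch $j$ never exceeds $4\xi_j$, by the calculation above. Hence only epochs $0,\dots,D$ occur.

A single point in epoch $j$ is charged at most $2\xi_j/z\le2\xi_j$, so the epoch has total charge at most $6\xi_j$. It therefore marks at most $3z$ points and appends at most $30k\Lambda/\epsilon$ columns. Summing Lemma 6(3) over the epochs gives
$$\mathrm{err}_{\rm in}\le\mathrm{OPT}+\epsilon\sum_{j\le D}\xi_j\le\mathrm{OPT}+4\epsilon\max\{\xi,\mathrm{OPT}\}.\qquad\square$$

### 3.3. Tightness

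Theorem 3 accounts for the term $zkL/r$ in Theorem 1. Some condition of the form $z=\Omega(r)$ is needed there: if $r\ge2(k+z)$, running Step 3 of Algorithm 1 on every point gives error $8\,\mathrm{OPT}$ with no marks, by the proof of Lemma 5 with $p=k+z$.

The remaining term $z(1+D)$ is also necessary for the guarantee of Theorem 1. Both lower bounds are proved in Appendix C.

**Proposition 7.** *Let $\alpha\ge1$ and $z\ge4r$, let $J\ge1$ be an integer, and let $d\ge Jz$. Suppose that an online algorithm of dimension $r$ has $\mathbb E\,\mathrm{err}_{\rm all}\le\alpha\max\{\xi,\mathrm{OPT}\}$ on all instances with $\|A_{\rm in}\|_F^2\le\xi\sum_{j=1}^{J-1}(8\alpha)^j$. Then $\mathbb E|M|\ge Jz/2$ on one of them. These instances have $D,L=O(J\log(2\alpha))$, and they have $\mathrm{OPT}=0$ if $J=1$.*

## 4. Conclusion and Future Work

Online ORPCA admits a deterministic constant-factor approximation with a single logarithmic overhead. That overhead can be placed in the dimension or in the number of marks, or divided between them, but it cannot be eliminated. Error $\mathrm{OPT}+\epsilon\xi$ is also attainable in one pass with $(1+\delta)z$ marks.

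Three questions remain. The first is to close the factor $\log(r/k)$ between Theorems 1 and 3(b). The second is to find the optimal dependence on $\epsilon$ in Theorem 2, which our lower bounds do not address. The third is to reduce the memory from $O(d^2)$ to $O(dr)$.

## A. Omitted Proofs for Algorithm 1

*Proof of Lemma 4.* Write $\Sigma=\sum_ix_ix_i^T$, where $x_i$ is $A_i$ with the scaling used in Step 2. Let $\Sigma^{\rm in}$ be the part of the sum that comes from inliers. A subscript $<i$ denotes the sum over earlier indices. All weights are at most one, so
$$\operatorname{tr}\Sigma^{\rm in}\le\|A_{\rm in}\|_F^2,\qquad \mathrm{tail}_k(\Sigma^{\rm in})\le\mathrm{OPT}.$$

By (1),
$$F_\mu(\Sigma)=\sum_i\log\big(1+x_i^T(\mu I+\Sigma_{<i})^{-1}x_i\big).$$
Since $\mu$ is at least every value of $\lambda$ used so far, each term is at most $\log(1+\tau)=s/z$. The outliers thus contribute at most $s$. An inlier's term can only grow when $\Sigma_{<i}$ is replaced by $\Sigma^{\rm in}_{<i}\preceq\Sigma_{<i}$, and the resulting terms sum to $F_\mu(\Sigma^{\rm in})$. Hence
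$$F_\mu(\Sigma)\le F_\mu(\Sigma^{\rm in})+s.\tag{2}$$

Let $\sigma_j$ and $\nu_j$ be the decreasingly ordered eigenvalues of $\Sigma$ and $\Sigma^{\rm in}$. In (2), apply concavity of the logarithm to $\nu_1,\dots,\nu_k$, and $\log(1+x)\le x$ to the remaining eigenvalues. This proves part 1.

Since $\Sigma\succeq\Sigma^{\rm in}$, we have $\sigma_j\ge\nu_j$ for all $j$. Together with (2), this gives
$$\gamma_j:=\log\frac{\mu+\sigma_j}{\mu+\nu_j}\ge0,\qquad\sum_j\gamma_j\le s.$$
Consequently
$$\mathrm{df}_\mu(\Sigma)-\mathrm{df}_\mu(\Sigma^{\rm in})=\sum_j\frac\mu{\mu+\nu_j}(1-e^{-\gamma_j})\le s.$$
As $\mathrm{df}_\mu(\Sigma^{\rm in})\le k+\mathrm{OPT}/\mu$, part 2 follows.

At most $\lfloor s\rfloor$ indices have $\gamma_j>1$. Every other index satisfies
$$\sigma_j=e^{\gamma_j}\nu_j+\mu(e^{\gamma_j}-1)\le e\nu_j+(e-1)\mu\gamma_j.$$
Sum this over the indices $j>k$ with $\gamma_j\le1$. The right side sums to at most $e\,\mathrm{OPT}+(e-1)s\mu$. The left side omits at most $k+\lfloor s\rfloor$ eigenvalues, so it is at least $\mathrm{tail}_{k+\lfloor s\rfloor}(\Sigma)$. This proves part 3. □

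*Proof of Lemma 5.* Number the unmarked points $a_1,\dots,a_N$, with embeddings $y_1,\dots,y_N$. Let $V_t$ and $K_t$ be the matrices after processing $a_t$.

In Step 3, $W^TW=I-hh^T$, so $WW^T$ is the orthogonal projector onto the range of $W$, and $W^T\rho=0$. By induction, $V_t$ is an isometry whose range contains $a_t$. Thus $a_t=V_ty_t$.

Define
$$\Delta_t=\lambda_{\min}(K_t),\qquad \beta_t=\Delta_t-\Delta_{t-1}\ge0,\qquad H_t=K_t-\Delta_tI\succeq0.$$
Then $y_ty_t^T=H_t-H_{t-1}+\beta_tI$. The vector $h$ used at time $t$ satisfies $h^TH_{t-1}=0$, and $V_t-V_{t-1}$ has the form $xh^T$. Therefore $V_tH_{t-1}=V_{t-1}H_{t-1}$. For any fixed $\Psi\in\mathbb R^{d\times r}$, it follows that
$$(V_t-\Psi)H_{t-1}(V_t-\Psi)^T=(V_{t-1}-\Psi)H_{t-1}(V_{t-1}-\Psi)^T.$$
Since $a_t-\Psi y_t=(V_t-\Psi)y_t$ and $H_0=0$, telescoping gives
$$\sum_t(a_t-\Psi y_t)(a_t-\Psi y_t)^T=(V_N-\Psi)H_N(V_N-\Psi)^T+\sum_t\beta_t(V_t-\Psi)(V_t-\Psi)^T.\tag{3}$$

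Taking $\Psi=V_N$ and traces in (3) yields
$$\sum_t\|a_t-V_Ny_t\|^2=\sum_t\beta_t\|V_t-V_N\|_F^2\le4r\Delta_N.$$
Now take $\Psi=0$, and let $P$ project onto the top $p$ eigenvectors of $\sum_ta_ta_t^T$. Multiplying (3) by $I-P$ and taking traces gives
$$\mathrm{tail}_p\Big(\sum_ta_ta_t^T\Big)\ge\sum_t\beta_t\operatorname{tr}\big((I-P)V_tV_t^T\big)\ge(r-p)\Delta_N.$$
The last two displays prove the lemma. □

## B. Omitted Proofs for Algorithm 2

*Proof of Lemma 6.* We first check that between iterations of Step 2,
$$\Pi=I-VV^T,\qquad C=\Pi C\Pi,\qquad0\preceq C\prec\lambda I.$$
The choice of $\omega$ ensures $C+\omega\rho\rho^T\preceq\lambda I$, and the eigenvalue $\lambda$ occurs exactly when the third term attains the minimum. By interlacing, this eigenvalue is simple. Its eigenvector lies in the range of $\Pi$, so removing it restores the invariants. An iteration that appends no column ends the loop, so the loop terminates.

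*Parts 1 and 2.* The choice of $\omega$ keeps $b_i\le\theta$. If $A_i$ is unmarked, then either its final residual is zero or its weights $\omega$ sum to one. Residual norms never increase, so in both cases $\|\Pi A_i\|^2\le b_i$. Also $\operatorname{tr}C\ge0$ equals the total charge minus $\lambda$ times the number of appended columns. This proves part 2.

*Part 3.* Assume $A_{\rm in}\ne0$, since otherwise the inliers have zero charge. Set $\eta=k\lambda/\|A_{\rm in}\|_F^2$, and define
$$G=U^T\Pi U+\eta I_k,\qquad\psi=\operatorname{tr}(G^{-1}U^TCU).$$
For $\rho=\Pi A_i$, the ridge regression formula gives
$$\begin{aligned}\|\rho\|^2-\rho^TUG^{-1}U^T\rho&=\min_{x\in\mathbb R^k}\big\{\|\rho-\Pi Ux\|^2+\eta\|x\|^2\big\}\\&\le\|(I-UU^T)A_i\|^2+\eta\|A_i\|^2,\end{aligned}\tag{4}$$
where the inequality takes $x=U^TA_i$.

Let $R$ be the sum of the nonnegative quantities $\omega\rho^TUG^{-1}U^T\rho$ over all iterations, including those of outliers. The weights of each point sum to at most one, so (4) implies
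$$\sum_{i\in S}b_i\le\sum_{i\in S}\|(I-UU^T)A_i\|^2+k\lambda+R.\tag{5}$$

We bound $R$ using $\psi$, which starts at zero. Adding $\omega\rho\rho^T$ to $C$ raises $\psi$ by exactly the corresponding term of $R$.

Suppose that $v$ is appended, and put $u=U^Tv$. The new matrices are $C'=C-\lambda vv^T\succeq0$ and $G'=G-uu^T\succeq\eta I$. Since $G'^{-1}\succeq G^{-1}$,
$$\psi'\ge\operatorname{tr}(G^{-1}U^TC'U)=\psi-\lambda u^TG^{-1}u\ge\psi-\lambda\log\frac{\det G}{\det G'}.$$
The last step uses $\det G'/\det G=1-u^TG^{-1}u$.

Throughout the run, $\eta^k\le\det G\le(1+\eta)^k$. Appending columns therefore lowers $\psi$ by at most $k\lambda\log(1+1/\eta)$ in total. At the end $C\preceq\lambda\Pi$, so $\psi\le k\lambda$. Hence
$$R\le k\lambda\big(1+\log(1+1/\eta)\big).$$

Finally, $\Lambda\ge1$ and
$$1+1/\eta=1+5\Lambda\|A_{\rm in}\|_F^2/(\epsilon\xi)\le5\Lambda e^\Lambda.$$
Using $\log\Lambda\le\Lambda-1$, we get
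$$k\lambda+R\le k\lambda(1+\log5+2\Lambda)\le5k\lambda\Lambda=\epsilon\xi.$$
Substituting in (5) completes the proof. □

## C. Omitted Proofs for Tightness

### C.1. Proof of Theorem 3

**Parameters.** Put
$$q=\lfloor k/3\rfloor,\qquad m=\lceil8r/q\rceil,\qquad T=qm,\qquad w=\lfloor z/T\rfloor.$$
Then $q\ge k/5$, $8r\le T\le9r$, $m\le45r/k$ and $w\ge z/(18r)$. Define $g>0$ by
$$g^2=130\alpha\ \text{ in case (a)},\qquad g^2=\alpha(300m^2)^2\ \text{ in case (b)},$$
and let $N=\lfloor L_0/(4\log g)\rfloor$. Both $\log m$ and $\log g$ are $O(\log(2\alpha r/k))$. For $c_1$ large enough, we therefore have
$$N\ge\frac{L_0}{8\log g},\qquad\log(9mg^{2N+2})\le L_0.\tag{6}$$
By rescaling, we may assume $\xi=T/(g^2-1)$.

We show that on some admissible instance the expected number of marked inliers exceeds $qNw/8$. This quantity is $\Omega(zkL_0/(r\log g))$, which proves both cases.

**The stream.** A *block* of size $w'$ with vector $v$ consists of $w'$ copies of $v/\sqrt{w'}$. The stream has $q$ consecutive rounds, placed in mutually orthogonal subspaces of dimension $m+1$. This is possible because $q(m+1)\le10r\le d$.

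In one round, let $f_0,\dots,f_m$ be an orthonormal basis of its subspace. Start with $u=f_0$, $j=1$ and $a=1$. While $j\le N$ and $a\le m$, present a block of size $w$ with vector $g^ju$, and then toss an independent coin:

- With probability $N/(N+m)$, call the block *regular* and increase $j$ by one.
- Otherwise call it the *$a$-th decoy*, set $p_a=j$ and $u\leftarrow u+g^{-j}f_a$, and increase $a$ by one.

Let $u^*$ be the final value of $u$. End the round with an *anchor* block of size $Nw$ and vector $v^*=\sqrt m\,g^Nu^*$. The stream is independent of the algorithm's randomness.

We use several labelings of this one stream. In the *base labeling*, the decoys are the outliers. For $a,a'\in\{1,\dots,m\}$, *labeling $(a,a')$* moves the $a$-th and $a'$-th decoys of every round, where they exist, to the inliers. The algorithm behaves identically under all labelings.

**Every labeling is admissible.** There are at most $Tw\le z$ outliers.

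The vector of the regular block at level $j$ differs from $g^ju^*$ by $\sum_{a:p_a>j}g^{j-p_a}f_a$. Each level has at most one regular block. The total squared distance of a round's regular points from the line through $u^*$ is thus at most
$$m\sum_{i\ge1}g^{-2i}=\frac m{g^2-1}.$$
The anchor lies on this line, and at most two further directions per round cover the relabeled decoys. Since $3q\le k$, we get $\mathrm{OPT}\le\xi$.

Moreover, $\|u\|^2\le1+m$ throughout, so
$$\|A\|_F^2\le q(1+m)(2+m+m)g^{2N}\le8mg^{2N+2}\xi.$$
By (6), $L\le L_0$.

**Many decoys remain unmarked.** Suppose, for a contradiction, that the expected number of marked inliers is at most $qNw/8$ on every admissible instance. From now on, expectations include the coins of the stream. Let $\mu_1$ and $\mu_2$ be the expected numbers of marks in regular and anchor blocks. The base labeling gives $\mu_1+\mu_2\le qNw/8$.

Let $X_t$ be a bounded quantity attached to the $t$-th non-anchor block and determined before its coin is tossed. Conditioning on the history before each toss gives
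$$\frac1m\,\mathbb E\sum_{t\text{ decoy}}X_t=\frac1N\,\mathbb E\sum_{t\text{ regular}}X_t.\tag{7}$$
Each round ends with $m$ decoys or $N$ regular blocks. For $X_t=1$, the two sides of (7) therefore sum to at least $q$, so the expected number of decoys is at least $T/2$. Taking $X_t$ to be the number of marks in the block shows that the expected number of marks in decoys is $m\mu_1/N$.

Call a decoy *exposed* if at least half of its points, and at least half of the anchor points of its round, are unmarked. The expected number of other decoys is at most
$$\frac2w\cdot\frac{m\mu_1}N+m\cdot\frac{2\mu_2}{Nw}\le\frac T4.$$
Let $T'$ be the number of exposed decoys. Since $r\le T/8$,
$$\mathbb E[T'-r]\ge T/8.\tag{8}$$

**The decoys have independent offsets.** For the $a$-th decoy of a round, with block vector $v_a$, define
$$o_a=g^{p_a}u^*-v_a=\sum_{i\ge a}g^{p_a-p_i}f_i,$$
where the sum runs over the decoys of that round. The levels $p_i$ are nondecreasing, so $\|o_a\|^2\le m$.

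We have $f_a=o_a-g^{p_a-p_{a+1}}o_{a+1}$, with the second term absent for the last decoy. So the matrix of offsets, multiplied by an invertible bidiagonal matrix of norm at most two, is an isometry. Its smallest singular value is therefore at least $1/2$. Different rounds are orthogonal, and deleting columns preserves this bound. The matrix $B\in\mathbb R^{d\times T'}$ of offsets of exposed decoys thus satisfies
$$\|Bx\|\ge\|x\|/2\quad\text{for all }x.\tag{9}$$

**The algorithm embeds these offsets.** Consider a block of size $w'$ and vector $v$ with at least half of its points unmarked. Let $\bar y$ be $\sqrt{w'}$ times the mean of their embeddings. By convexity, for every $\Phi$,
$$\|v-\Phi\bar y\|^2\le2\sum_{i\text{ unmarked in the block}}\|A_i-\Phi Y_i\|^2.$$

For an exposed decoy, write $o_a=\kappa_av^*-v_a$, where $\kappa_a=g^{p_a-N}/\sqrt m$. Define $\hat o_a=\kappa_a\bar y^*-\bar y_a\in\mathbb R^r$, using the averages for its anchor and for the decoy itself. Within a round, $\sum_a\kappa_a^2\le1$. Hence, for any collection of exposed decoys and any $\Phi$,
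$$\sum\|o-\Phi\hat o\|^2\le4\sum_i\|A_i-\Phi Y_i\|^2,\tag{10}$$
where the right side runs over the unmarked points of those decoys and of their anchors.

Let $\hat B\in\mathbb R^{r\times T'}$ have the columns $\hat o$, and let $Z$ be an isometry onto its kernel. Then $Z$ has at least $T'-r$ columns. By (8) and (9),
$$\mathbb E\|BZ\|_F^2\ge T/32.\tag{11}$$

**Case (a).** Let $\Phi$ attain $\mathrm{err}_{\rm all}$. By (10),
$$\|BZ\|_F^2=\|(B-\Phi\hat B)Z\|_F^2\le4\,\mathrm{err}_{\rm all}.$$
Taking expectations gives $T/32\le4\alpha T/(g^2-1)$, that is, $g^2-1\le128\alpha$. This contradicts $g^2=130\alpha$.

**Case (b).** Let $B_a$ and $\hat B_a$ collect the columns that belong to exposed $a$-th decoys, over all rounds. Then $\|B_a\|_F^2\le qm=T$.

Let $\mathcal E_{aa'}$ be the value of $\mathrm{err}_{\rm in}$ under labeling $(a,a')$, and let $\Phi$ be an isometry attaining it. By (10), both $\Phi\hat B_a-B_a$ and $\Phi\hat B_{a'}-B_{a'}$ have Frobenius norm at most $2\sqrt{\mathcal E_{aa'}}$. Expand $\hat B_a^T\hat B_{a'}=(\Phi\hat B_a)^T(\Phi\hat B_{a'})$ and use $\|X^TX'\|_*\le\|X\|_F\|X'\|_F$ to obtain
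$$\|B_a^TB_{a'}-\hat B_a^T\hat B_{a'}\|_*\le4\sqrt{T\mathcal E_{aa'}}+4\mathcal E_{aa'}.$$

Put $\zeta=\sqrt{\alpha/(g^2-1)}\le1$. Each labeling is admissible for every outcome of the stream's coins, so $\mathbb E\,\mathcal E_{aa'}\le\alpha\xi=T\zeta^2$. By Jensen's inequality, the last display has expectation at most $8T\zeta$.

Since $\hat BZ=0$,
$$\|BZ\|_F^2=\operatorname{tr}\big(Z^T(B^TB-\hat B^T\hat B)Z\big)\le\|B^TB-\hat B^T\hat B\|_*\le\sum_{a,a'}\|B_a^TB_{a'}-\hat B_a^T\hat B_{a'}\|_*.$$
With (11), this gives $T/32\le8m^2T\zeta$, or $\zeta\ge1/(256m^2)$. This contradicts $g^2=\alpha(300m^2)^2$. □

### C.2. Proof of Proposition 7

Let $h=8\alpha$. Present $J$ batches of $z$ points, all mutually orthogonal, where each point of batch $j$ has squared norm $\xi h^j/z$. Let $x_j$ be the number of marks in batch $j$.

Consider the prefix ending with batch $j$, and label that batch as the outliers. This is an instance of the stated class, with $\max\{\xi,\mathrm{OPT}\}\le2\xi h^{j-1}$. All reconstructions lie in one $r$-dimensional subspace, so
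$$\mathrm{err}_{\rm all}\ge(z-x_j-r)\,\xi h^j/z.$$
The assumed guarantee yields $\mathbb E[z-x_j-r]\le2\alpha z/h=z/4$. As $r\le z/4$, we get $\mathbb Ex_j\ge z/2$. Decisions on a prefix do not depend on later points, so summing over $j$ proves the claim. □
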